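# A Short Proof of the Integrality Gap for Steiner $k$-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Steiner $k$-cut problem we are given a connected graph with nonnegative edge weights, a set $X$ of terminals, and an integer $2\le k\le |X|$. We must delete edges of least total weight so that $k$ components remain, each with a terminal. Chekuri, Guha, and Naor proved that a metric relaxation of this problem has integrality gap $2(1-1/|X|)$, and that every feasible solution can be rounded within this factor in polynomial time. We give a short, self-contained proof. The rounding orders the terminals by Prim's algorithm, computes a minimum cut between each terminal and its predecessors, and keeps the $k-1$ cheapest cuts. The analysis integrates a single inequality and uses neither LP duality nor the primal-dual method.

**Key words.** Steiner $k$-cut, multiway cut, integrality gap, LP rounding, Prim's algorithm

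**AMS subject classifications.** 68W25, 90C27

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with edge weights $w\ge0$. Let $X\subseteq V$ be a set of terminals, and let $2\le k\le|X|$. A *Steiner $k$-cut* is a set of edges whose deletion leaves $k$ components, each containing a terminal. The problem of finding a lightest one includes the $k$-cut problem ($X=V$) and the multiway cut problem ($|X|=k$).

Both special cases are NP-hard, the first when $k$ is part of the input [6] and the second already for $k=3$ [4]. Both have combinatorial $(2-2/k)$-approximations [4, 13], and so does the general problem [2, 14], a result that [2] traces to Maeda, Nagamochi, and Ibaraki.

Naor and Rabani [10] introduced an LP relaxation for $k$-cut. Chekuri, Guha, and Naor [2] extended it to Steiner $k$-cut, and their main theorem is that its integrality gap is $2(1-1/|X|)$. They run the Goemans–Williamson algorithm [5] on a feasible solution and choose cuts greedily from the resulting laminar dual. A candidate cut may fail to create a new terminal component. To control this, their proof counts inclusion-minimal dual sets and applies the primal-dual analysis again inside subtrees.

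Two simplifications are closest to the present work. Quanrud [12] streamlines the rounding for $X=V$ and implements it in nearly linear time. His analysis, which he notes extends to Steiner cuts, still starts from the primal-dual certificate. Chekuri, Quanrud, and Xu [3] give a short proof by complementary slackness, after contracting edges of value 0 and deleting edges of value 1. That proof treats only $X=V$ and requires an optimal LP solution.

### 1.1. Results

We prove the main theorem of [2] in full, for arbitrary terminal sets and arbitrary feasible solutions (Theorem 3.3). The idea is to give each terminal but the first its own cut, in such a way that *any* $k-1$ of these cuts yield a feasible solution. There is then no greedy process to analyze. Prim's algorithm [11] supplies a fractional choice of at least $k-1$ cuts, and it only remains to bound the weight of this choice. A star shows that the bound is tight for every $k$ and $|X|$. The same cuts also give a brief proof of the known ratio $2-2/k$.

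Several ingredients are borrowed. Minimum cuts between a vertex and all its predecessors appear in the work of Hao and Orlin [8]. The lengths $D$ in section 3 come from Mehlhorn's Voronoi construction [9]. The components in Lemma 3.1 are essentially the moats of [1, 5], which [2] also uses. Exempting the most expensive terminal goes back to Dahlhaus et al. [4]. What appears to be new is the pairing of predecessor cuts with Prim's order, which replaces the cut selection argument of [2].

## 2. Cuts from an ordering of the terminals

Put $p=|X|$. For $S\subseteq V$, let $w(S)$ be the total weight of the edges with exactly one end in $S$.

Fix an ordering $x_1,\dots,x_p$ of $X$. For $2\le i\le p$, call $S\subseteq V$ an *$i$-set* if it contains $x_i$ and none of $x_1,\dots,x_{i-1}$. Define
$$c_i=\min\{w(S): S\text{ is an $i$-set}\}.$$
After merging $x_1,\dots,x_{i-1}$ into one vertex, a single minimum $s$–$t$ cut computation finds a minimizer $S_i$.

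**Proposition 2.1.** *For any ordering and any $I\subseteq\{2,\dots,p\}$ with $|I|=k-1$, a Steiner $k$-cut of weight at most $\sum_{i\in I}c_i$ can be found in polynomial time.*

*Proof.* Delete the edges leaving $S_i$ for each $i\in I$. Since $S_i$ separates $x_i$ from every earlier terminal, the $k$ terminals indexed by $I\cup\{1\}$ now lie in different components. Restore deleted edges one at a time for as long as this can be kept true. At the end every component contains one of these $k$ terminals. Otherwise, as $G$ is connected, some deleted edge would leave that component and could be restored. ∎

The following consequence is not needed in section 3. Its algorithm uses more minimum cut computations than the Gomory–Hu algorithm of [2], but has a shorter analysis.

**Theorem 2.2.** *For each choice of $x_1\in X$, order the other terminals arbitrarily and apply Proposition 2.1 to the $k-1$ smallest $c_i$. The best of these solutions has weight at most $(2-2/k)\,\mathrm{OPT}$, where $\mathrm{OPT}$ is the least weight of a Steiner $k$-cut.*

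*Proof.* Let $U_1,\dots,U_k$ be the components of an optimal solution, with $w(U_1)$ largest. Then $\sum_j w(U_j)\le2\,\mathrm{OPT}$. Consider a run with $x_1\in U_1$. For $j\ge2$, the set $U_j$ is an $i$-set, where $x_i$ is its earliest terminal, and these $k-1$ indices are distinct. So the $k-1$ smallest $c_i$ sum to at most $\sum_{j\ge2}w(U_j)\le(1-1/k)\cdot2\,\mathrm{OPT}$. ∎

## 3. The LP relaxation and its rounding

The relaxation of [2] has a variable $d(uv)=d(vu)$ for each pair of vertices, with $d(vv)=0$:
$$
\begin{aligned}
(K')\qquad \min\quad & w\cdot d=\sum_{uv\in E}w(uv)\,d(uv)\\
\text{subject to}\quad & \sum_{xy\in T}d(xy)\ge k-1 && \text{for each spanning tree $T$ of the complete graph on $X$},\\
& d(uv)\le d(uz)+d(zv) && \text{for all }u,v,z\in V,\\
& 0\le d(uv)\le1 && \text{for all }u,v\in V.
\end{aligned}
$$
A Steiner $k$-cut gives a feasible solution of no greater weight: put distance 0 within components and distance 1 between them. A minimum spanning tree computation separates the tree constraints, so the ellipsoid method [7] solves $(K')$ in polynomial time.

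For sections 3.1 and 3.2, fix any feasible solution $d$.

### 3.1. Ordering the terminals

Assign each vertex to a nearest terminal under $d$, with each terminal assigned to itself. The *cell* $V_x$ consists of the vertices assigned to $x$. Let $r(v)=\min_{x\in X}d(vx)$, and for an edge $uv$ let
$$D(uv)=r(u)+d(uv)+r(v).$$
The triangle inequality gives
$$D(uv)\ge 2r(u),\tag{1}$$
$$D(uv)\ge d(xy)\quad\text{if }u\in V_x\text{ and }v\in V_y.\tag{2}$$

Define the *share* of a terminal $x$ by
$$\mu(x)=\sum_{u\in V_x}\ \sum_{v:\,uv\in E}w(uv)\,\bigl(D(uv)-2r(u)\bigr).$$
The two ends of an edge $uv$ together contribute $2w(uv)d(uv)$, so the shares sum to $2\,w\cdot d$. Let $x_1$ be a terminal of largest share. Then
$$\sum_{x\ne x_1}\mu(x)\le 2\Bigl(1-\frac1p\Bigr)\,w\cdot d.\tag{3}$$

Order the remaining terminals by Prim's rule: for $i=2,\dots,p$, let $x_i$ be a terminal outside $\{x_1,\dots,x_{i-1}\}$ that is closest to this set, and let $\tau_i$ be its distance from the set. By this choice,
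$$d(x_ax_b)\ge\tau_i\quad\text{whenever }a<i\le b.\tag{4}$$
Joining each $x_i$ to a nearest predecessor gives a spanning tree on $X$ with edge lengths $\tau_2,\dots,\tau_p$. Hence, by the feasibility of $d$,
$$0\le\tau_i\le1\qquad\text{and}\qquad\sum_{i=2}^p\tau_i\ge k-1.\tag{5}$$

### 3.2. Taking the cheapest cuts

Let $c_2,\dots,c_p$ be the cut values of section 2 for this ordering, and let $I$ index the $k-1$ smallest. The algorithm returns the Steiner $k$-cut that Proposition 2.1 builds from $I$. Two lemmas bound its weight.

**Lemma 3.1.** $\displaystyle\sum_{i=2}^p\tau_ic_i\le\sum_{x\ne x_1}\mu(x)$.

*Proof.* Fix $t\ge0$, and let $G_t$ be the spanning subgraph of $G$ formed by the edges with $D(uv)\le t$. For each $i\ge2$ with $\tau_i>t$, let $M_i$ be the vertex set of the component of $x_i$ in $G_t$.

By (2) and (4), no edge of $G_t$ joins the cells of $x_1,\dots,x_{i-1}$ to the other cells. So $M_i$ avoids the cells of $x_1,\dots,x_{i-1}$. In particular, $M_i$ is an $i$-set and avoids $V_{x_1}$. The components $M_i$ have different earliest terminals, so they are pairwise disjoint.

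Consider an edge $uv\in E$ with $u\in M_i$ and $v\notin M_i$. It is not in $G_t$, so $t<D(uv)$. Moreover $2r(u)\le t$: either $u=x_i$ and $r(u)=0$, or $u$ is an end of some edge of $G_t$, to which (1) applies. Since each $u$ lies in at most one $M_i$, we obtain
$$
\sum_{i:\,\tau_i>t}c_i\ \le\ \sum_{i:\,\tau_i>t}w(M_i)\ \le\ \sum_{u\notin V_{x_1}}\ \sum_{v:\,uv\in E}w(uv)\,\mathbf 1\bigl[\,2r(u)\le t<D(uv)\,\bigr].
$$
Integrate over $t\ge0$. The left side becomes $\sum_i\tau_ic_i$. By (1), each indicator integrates to $D(uv)-2r(u)$, so the right side becomes $\sum_{x\ne x_1}\mu(x)$. ∎

**Lemma 3.2.** $\displaystyle\sum_{i\in I}c_i\le\sum_{i=2}^p\tau_ic_i$.

*Proof.* Let $\gamma=\max_{i\in I}c_i\ge0$, so that $c_i\ge\gamma$ for $i\notin I$. With all indices in $\{2,\dots,p\}$, (5) gives
$$
\sum_i\tau_ic_i-\sum_{i\in I}c_i=\sum_{i\notin I}\tau_ic_i-\sum_{i\in I}(1-\tau_i)c_i\ \ge\ \gamma\Bigl(\sum_i\tau_i-(k-1)\Bigr)\ \ge\ 0.\qquad∎
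$$

By Proposition 2.1, the two lemmas, and (3), the returned cut has weight at most
$$\sum_{i\in I}c_i\ \le\ \sum_{i=2}^p\tau_ic_i\ \le\ \sum_{x\ne x_1}\mu(x)\ \le\ 2\Bigl(1-\frac1p\Bigr)\,w\cdot d.$$

**A matching lower bound.** Take a star with unit weights whose $p$ leaves are the terminals. Deleting $j$ edges from a tree leaves $j+1$ components, so $\mathrm{OPT}=k-1$. Put $a=(k-1)/(p-1)\le1$. Let $d$ equal $a/2$ between the center and a leaf, and $a$ between two leaves. Every spanning tree on $X$ has length $k-1$, so $d$ is feasible. Its value is $pa/2$, and $\mathrm{OPT}/(pa/2)=2(1-1/p)$.

For $k=2$ and $X=V$, the unit-weight cycle on $p\ge3$ vertices used in [2] gives the same ratio. There $\mathrm{OPT}=2$, while the cycle metric scaled by $1/(p-1)$ is feasible and has value $p/(p-1)$.

We have proved the theorem of Chekuri, Guha, and Naor.

**Theorem 3.3.** *Let $G$ be connected, with nonnegative edge weights, and let $2\le k\le|X|$. Every feasible solution $d$ of $(K')$ can be rounded in deterministic polynomial time to a Steiner $k$-cut of weight at most $2(1-1/|X|)\,w\cdot d$. For each such pair of values $k$ and $|X|$, the worst-case integrality gap of $(K')$ is exactly $2(1-1/|X|)$.*

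## 4. Conclusions

Once each cut is labeled by its earliest terminal, rounding $(K')$ amounts to choosing the $k-1$ smallest of $|X|-1$ numbers. The moats appear only in the analysis, and the constraint of only one spanning tree is used. We leave two questions.

- Can the exactness of the bidirected minimum cut formulation in [2], which we have not treated, be proved as directly, without Edmonds' theorem on arborescences?
- Does Lemma 3.1 have an analogue for a suitable relaxation of the submodular partition problems of [14]?
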